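# Near-Optimal Approximation Schemes for Diameter Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *$k$-diameter problem* asks for a partition of $n$ points into $k$ clusters that minimizes the largest dissimilarity inside a cluster. We determine how the time needed for a $(1+\epsilon)$-approximation depends on $\epsilon$ in every fixed dimension $d\ge 3$. (a) For Euclidean and Mahalanobis distances, we give an algorithm with running time $O(n\log k)+2^{\tilde O(k^{1-1/d}\epsilon^{-(d-2)/2})}$. This is faster than enumerating the possible shapes of a single cluster, which takes time $2^{\Theta(\epsilon^{-(d-1)/2})}$, whenever $k$ is constant. For constant $k$, the same bound holds for every norm and for the Itakura-Saito divergence on a box. (b) Under the Exponential Time Hypothesis, the exponent $(d-2)/2$ is optimal for every constant $k\ge7$, and no computationally smooth Bregman divergence admits a smaller one. The algorithm rests on a higher-dimensional substitute for the planar separation theorem of Capoyleas, Rote, and Woeginger.

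## 1 Introduction

Most clustering objectives judge a cluster by the distances of its points to a center. The $k$-diameter objective has no centers, and this changes what an algorithm has to search for. A $k$-center cluster in $\mathbb R^d$ is described by $d+1$ numbers. A $k$-diameter cluster can have the shape of any convex body of bounded diameter, and describing such a body to within $\epsilon$ takes $\Theta(\epsilon^{-(d-1)/2})$ bits [7, 11]. The natural approximation scheme guesses these descriptions.

In the plane, no shapes need to be guessed. Capoyleas, Rote, and Woeginger [9] proved that some optimal clustering has pairwise linearly separable clusters, which gives an exact polynomial-time algorithm for constant $k$. They also showed that separability fails in dimension three.

In this paper, we show that a saving of one dimension survives for all $d\geq 3$, and that nothing more can be saved. Table 1 gives an overview.

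| Method | Dependence on $\epsilon$ |
|---|---|
| grid rounding and exhaustive search | $2^{O(\epsilon^{-d})}$ |
| guessing approximate convex hulls | $2^{\tilde O(\epsilon^{-(d-1)/2})}$ |
| Theorem 1 | $2^{\tilde O(\epsilon^{-(d-2)/2})}$ |
| Theorem 3 (conditional lower bound, $k\ge7$) | $2^{\tilde\Omega(\epsilon^{-(d-2)/2})}$ |

Table 1: Euclidean $k$-diameter clustering for constant $k$ and $d\ge3$. A tilde hides logarithmic factors.

### 1.1 The $k$-diameter problem

Let $\mathrm D$ be a dissimilarity measure on $\mathbb X\subseteq\mathbb R^d$, and let $P\subseteq\mathbb X$ consist of $n$ points. The goal is a partition of $P$ into at most $k$ sets $P_i$ that minimizes
$$\max_i\ \max_{p,q\in P_i}\mathrm D(p,q).$$
We write $\mathrm{opt}$ for the minimum.Throughout, $d\ge3$ is a constant on which hidden factors may depend, $k\geq2$, and $0<\epsilon\le1/3$. The Euclidean norm is $\|\cdot\|$, the closed unit ball around $c$ is $B(c)$, and the unit sphere is $\mathbb S$. Running times count arithmetic operations and evaluations of $\mathrm D$.

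### 1.2 Bregman clustering

A strictly convex differentiable function $\phi$ generates the *Bregman divergence*
$$\mathrm D_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle .$$
Quadratic functions generate the *Mahalanobis distances* $\|Up-Uq\|^2$ with $U$ invertible. Asymmetric examples are the Kullback-Leibler divergence and the Itakura-Saito divergence $\sum_a (p_a/q_a-\ln(p_a/q_a)-1)$.

Ackermann, Blömer, and Scholz [1, Lemma 11] observed the following. Let $\phi$ be twice continuously differentiable. Then there are a point $z$ and a Mahalanobis distance such that, for each $\epsilon$, this distance agrees with $\mathrm D_\phi$ up to a factor $1\pm\epsilon$ on some ball around $z$. They call $\mathrm D_\phi$ *computationally smooth* if a suitable radius can be computed in time $\mathrm{poly}(1/\epsilon)$. Both examples above have this property. As in [1], we regard $z$ and $U$ as given constants.

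### 1.3 Related work

A 2-approximation for the Euclidean problem can be computed in time $O(n\log k)$ [15, 13]. If $k$ is part of the input, a factor $1.96$ is $\mathcal{NP}$-hard already in the plane [13]. This was transferred to Bregman divergences in [1], where hardness for constant $k$ was left open. If $d$ is part of the input, there is no approximation scheme even for $k=3$, unless $\mathcal P=\mathcal{NP}$ [14].

The closest work is by Koana, Purohit, and Simonov [19], who study exact algorithms. They solve the planar problem in time $2^{O(\sqrt n)}$. Under the Exponential Time Hypothesis (ETH), they exclude time $2^{o(n^{1-1/d})}$ in $\mathbb R^d$ and time $2^{o(n)}$ in $\mathbb R^5$. The latter reduction needs only three clusters. Hence the polynomial-time solvability for constant $k$ and $d$ stated in [1, Section 1.3] does not hold for the $k$-diameter objective, unless $\mathcal P=\mathcal{NP}$.

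For $k$-center, Agarwal and Procopiuc [3] gave a scheme with running time $O(n\log k)+(k/\epsilon)^{O(k^{1-1/d})}$; see [5] for lower bounds. The optimal dependence on $\epsilon$ in fixed dimension has also been studied for the traveling salesman problem [18] and for $k$-median and $k$-means [10]. For $k$-diameter, we know of no earlier scheme with an exponent below $(d-1)/2$.

### 1.4 Our contribution

**Theorem 1.** *For the Euclidean distance and every Mahalanobis distance on $\mathbb R^d$, a $(1+\epsilon)$-approximate $k$-diameter clustering can be computed deterministically in time*
$$O(n\log k)+2^{O\left(k^{1-1/d}\,\epsilon^{-(d-2)/2}\,\log^2(k/\epsilon)\right)} .$$

**Theorem 2.** *Let $k$ be constant. Let $\mathrm D$ be the distance of a fixed norm on $\mathbb R^d$, or the Itakura-Saito divergence on a fixed box $[\lambda,\upsilon]^d$ with $0<\lambda<\upsilon$. Then a $(1+\epsilon)$-approximate $k$-diameter clustering can be computed in time $O(n)+2^{O(\epsilon^{-(d-2)/2}\log^2(1/\epsilon))}$.*

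**Theorem 3.** *Let $k\ge7$ be constant. Let $\mathrm D$ be the Euclidean distance on $\mathbb R^d$, or a computationally smooth Bregman divergence whose domain has interior points in $\mathbb R^d$. Unless ETH fails, no algorithm computes a $(1+\epsilon)$-approximate $k$-diameter clustering in time $2^{o(\epsilon^{-(d-2)/2}/\log(1/\epsilon))}\,\mathrm{poly}(n)$.*

The exponent of $k$ in Theorem 1 cannot be lowered either. The instances behind the $2^{o(n^{1-1/d})}$ bound of [19] have half-integral coordinates and threshold 1, so a $1.1$-approximation decides them.

Our algorithm keeps a list of possible clusters for each point. It then disconnects the graph of pairs that are too far apart but whose lists intersect. Knowing each cluster near a cut does not suffice for this, because a point can have conflicts in two different clusters, on opposite sides of the cut. The main idea is to describe the *pairwise intersections* of the clusters instead. A description that is precise only near the cut then confines all conflicts of a point to one side (Lemma 6).

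Several ingredients are borrowed. The algorithms use shifted grids [16] and nets of normal directions [8, 11]. The lower bound uses nearly antipodal points on circles [6, 19], special points that impose lists [19], routing through two order-preserving layers (compare [12]), and cube wiring [4]. Its transfer to Bregman divergences is the Mahalanobis-similarity technique of [1, 2].

### 1.5 Organization

Section 2 proves Theorem 1, and Section 3 adapts the argument to prove Theorem 2. Section 4 contains the lower bound. Section 5 lists what remains open.

## 2 Approximation of Mahalanobis $k$-diameter problems

A Mahalanobis distance is a squared Euclidean distance after a linear map, so it suffices to treat the Euclidean case. Until Section 2.4, let $P$ be a set of $N>k$ points that has a partition into $k$ sets of diameter at most 1. We look for a partition into $k$ sets of diameter at most $1+\epsilon$.

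### 2.1 A recursive coloring procedure

Choose a maximal set of *base points* in $P$ with pairwise distances greater than 1. There are at most $k$ of them. Let $c_d$ be a number of sets of diameter 1 that suffices to cover a ball of radius 2. Attach $c_d$ *colors* to each base point. Initially, the *list* $\mathcal L(p)$ contains the colors whose base point is within distance 2 of $p$.

For the analysis, fix a partition of $P$ into as few sets of diameter at most 1 as possible. Each of its clusters lies within distance 2 of some base point. By minimality, at most $c_d$ clusters lie within distance 2 of the same base point. So we can give the clusters distinct colors in such a way that each point has the color of its cluster in its list. We call these colors *used*.

For a used color $i$, let $K_i\subseteq\mathbb R^d$ be an inclusion-maximal set of diameter at most 1 that contains cluster $i$. By maximality, $K_i$ is compact and
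$$K_i=\bigcap_{c\in K_i}B(c). \tag{1}$$

The *state* of the algorithm consists of the lists and a set of *open* colors, which is initially empty. A *hint* is a pair $(i,B)$, where $i$ is a color and $B$ is a closed ball or $\emptyset$. Applying the hint deletes $i$ from the lists of all points outside $B$. If $B$ is a ball, it also opens $i$.

Only the set $B\cap P$ matters for the lists. By lifting balls to halfspaces in $\mathbb R^{d+1}$, all $N^{O(1)}$ inequivalent hints can be listed in time $N^{O(1)}$.

A hint is *true* if $i$ is unused and $B=\emptyset$, or if $i$ is used and $B=B(c)$ with $c\in K_i$. True hints never delete the color of a point's own cluster.

The *conflict graph* on a set $Q\subseteq P$ joins two points $p\neq q$ if some color $i\in\mathcal L(p)\cap\mathcal L(q)$ satisfies
$$i\text{ is not open}\qquad\text{or}\qquad\|p-q\|>1+\epsilon .$$
Its edges have length at most 4, and applying hints can only remove edges. A color is *present* in $Q$ if it occurs in the list of a point of $Q$.

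For a budget $w$, the procedure $\mathrm{Split}(Q,t)$ returns a coloring of $Q$ and a *price*.

1. If $Q$ is a single point with an open color in its list, assign that color, at price 0.
2. Otherwise, if $t=0$, fail, at price $\infty$.
3. Otherwise, try every set of at most $w$ hints. Apply it, and call $\mathrm{Split}(Q',t-1)$ for each component $Q'$ of the conflict graph on $Q$. Every trial and every call works on its own copy of the state. The price of a trial is the number of colors newly opened by its hints plus the prices of its calls. Return the cheapest trial.

The running time of $\mathrm{Split}(P,t)$ is $N^{O(wt)}$.

**Lemma 4.** *(a) If $\mathrm{Split}(P,t)$ has price at most $k$, it returns at most $k$ color classes, each of diameter at most $1+\epsilon$.*

*(b) Suppose that in each call one can choose at most $w$ true hints for present colors, such that every branch ends in step 1. Then the price is at most $k$.*

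*Proof.* (a) Each assigned color has been opened and paid for. Suppose $p$ and $q$ receive the same color. This color was in both lists when $p$ and $q$ were put into different components. Hence $\|p-q\|\le1+\epsilon$.

(b) True hints open only used colors. A color that is not yet open is present in at most one component. So each used color is newly opened at most once in the whole recursion. □

### 2.2 Local description of the intersection of two clusters

Fix used colors $i$ and $j$, possibly equal, and let $K=K_i\cap K_j$. By (1), $K$ is the intersection of the balls $B(c)$ with $c\in K_i\cup K_j$. If $K\neq\emptyset$, let $z(u)$ be a maximizer of $\langle\cdot,u\rangle$ on $K$.

**Lemma 5.** *Let $K\ne\emptyset$ and $u\in\mathbb S$. There are at most $d+1$ points $c_l\in K_i\cup K_j$ such that every $p\in\bigcap_lB(c_l)$ satisfies*
$$\langle p-z(u),u\rangle\le-\tfrac12\|p-z(u)\|^2. \tag{2}$$
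*Furthermore, $\|z(u)-z(u')\|\le\|u-u'\|$ for all $u,u'\in\mathbb S$.*

*Proof.* Let $z=z(u)$. Consider the vector $-u$ together with the vectors $z-c$ for which $c\in K_i\cup K_j$ and $\|z-c\|=1$. Their convex hull contains 0. Otherwise, some vector $v$ would have negative inner product with all of them. By compactness, $z+sv$ would then lie in $K$ for small $s>0$, contrary to the choice of $z$.

Carathéodory's theorem yields $\lambda_0u=\sum_{l\geq1}\lambda_l(z-c_l)$ with at most $d+1$ points $c_l$ and nonnegative coefficients that are not all zero. Let $\Lambda=\sum_{l\ge1}\lambda_l$. Taking norms shows $\lambda_0\le\Lambda$, and hence $\Lambda>0$.

The condition $p\in B(c_l)$ reads $\|p-z\|^2+2\langle p-z,z-c_l\rangle\le0$. The weighted sum of these inequalities is
$$\Lambda\|p-z\|^2+2\lambda_0\langle p-z,u\rangle\le0 .$$
If $p\ne z$, this forces $\lambda_0>0$, and (2) follows.

Finally, (2) holds for all $p\in K$. Apply it to $u$ with $p=z(u')$ and to $u'$ with $p=z(u)$. The sum is $\|z(u)-z(u')\|^2\le\langle z(u)-z(u'),u-u'\rangle$, which gives the second claim. □

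A *cut* is a function $f:\mathbb R^d\times\mathbb S\to[0,1]$ with
$$|f(x,u)-f(x',u')|\le\|x-x'\|+\|u-u'\| .$$
One should think of $f$ as the distance to a hypersurface in the space of points with directions. Let $\sigma$ be the surface measure on $\mathbb S$. Sums over $s$ range over the numbers $\sqrt\epsilon,2\sqrt\epsilon,4\sqrt\epsilon,\dots$ that are at most 1. Since $d\geq3$,
$$\textstyle\sum_s s^{2-d}=O(\epsilon^{-(d-2)/2}). \tag{3}$$

**Lemma 6.** *Let $f$ be a cut. There is a set of true hints for $i$ and $j$, of size at most $d+1$ if $K=\emptyset$ and of size*
$$O\Big(\sum_s s^{1-d}\,\sigma\{v\in\mathbb S: f(z(v),v)<3s\}\Big) \tag{4}$$
*otherwise, after which the following holds. Let $i\in\mathcal L(p)\cap\mathcal L(q)$ and $j\in\mathcal L(p)\cap\mathcal L(q')$, where $p-q$ and $p-q'$ are longer than $1+\epsilon$. Let $u,u'\in\mathbb S$ be their directions. Then*

*(a) $u\ne-u'$, and $f(p,v)>\sqrt\epsilon$ for every $v$ on the shortest arc from $u$ to $u'$;*

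*(b) $\|p-q\|-1<f(p,u)$.*

*If $K\neq\emptyset$, the hints open $i$ and $j$.*

*Proof.* If $K=\emptyset$, Helly's theorem gives at most $d+1$ balls $B(c)$ with $c\in K_i\cup K_j$ and empty intersection. After the corresponding hints, no list contains both $i$ and $j$, and there is nothing to prove. So let $K\ne\emptyset$.

*Choice of the hints.* Put $g(v)=\max\{\sqrt\epsilon,f(z(v),v)\}$. By Lemma 5, $g$ is 2-Lipschitz. For each $s$, take a maximal subset of $\{v:s\le g(v)<2s\}$ with pairwise distances greater than $s/4$. Let $U$ be the union of these subsets.

Every $v\in\mathbb S$ is within distance $g(v)/4$ of $U$. At scale $s$, the caps of radius $s/8$ around the chosen directions are disjoint, have measure $\Omega(s^{d-1})$, and lie in $\{g<3s\}$. Thus $|U|$ is bounded by (4).

For each $u_0\in U$, take the hints $(i,B(z(u_0)))$ and $(j,B(z(u_0)))$. Also take the hints given by the points $c_l$ of Lemma 5, with color $i$ if $c_l\in K_i$ and with color $j$ otherwise. All these hints are true. As $p$ keeps both colors, it satisfies (2) for every $u_0\in U$.

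*An upper bound.* For $v\in\mathbb S$, let
$$\psi(v)=\min_{u_0\in U}\langle p-z(u_0),v\rangle,\qquad F(v)=\max\{\sqrt\epsilon,f(p,v)\}.$$
We claim that
$$\psi(v)\le\tfrac12F(v)^2. \tag{5}$$
Choose $u_0\in U$ with $b:=\|v-u_0\|\le g(v)/4$, and let $a=\|p-z(u_0)\|$. By (2),
$$\psi(v)\le-\tfrac12a^2+ab\le\tfrac12b^2 .$$
If $a\ge2b$, then $\psi(v)\le0$. Otherwise, Lemma 5 gives $\|p-z(v)\|\le a+b\le 3b$. Then $4b\le g(v)\le F(v)+3b$, so $b\le F(v)$. This proves (5).

*A lower bound.* The point $q$ keeps color $i$, so it is within distance 1 of every $z(u_0)$ with $u_0\in U$. Therefore
$$\psi(u)\ge\|p-q\|-1>\epsilon. \tag{6}$$
In the same way, color $j$ gives $\psi(u')>\epsilon$. For $\alpha,\beta\ge0$, not both zero, and all $u_0\in U$, we obtain
$$\langle p-z(u_0),\alpha u+\beta u'\rangle>\epsilon(\alpha+\beta)\ge\epsilon\|\alpha u+\beta u'\| .$$
Hence $u\ne-u'$, and $\psi>\epsilon$ on the whole arc. By (5), $F>\sqrt\epsilon$ on the arc, which is (a). In particular $F(u)=f(p,u)\le1$, so (5) and (6) give (b). □

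### 2.3 Cutting by position and by direction

**Lemma 7.** *Let $\ell\ge1$, and suppose that $r$ colors are present in $Q$. There are $O(r\,\epsilon^{-(d-2)/2}/\ell)$ true hints for present colors after which every component lies in an axis-parallel cube of side $\ell+4$.*

*Proof.* We treat one coordinate $a$, and then take the union of the hints over all coordinates. For $\tau$ uniform in $[0,\ell)$, let
$$H=\{x:x_a\in\tau+\ell\mathbb Z\},\qquad f(x,u)=\min\{1,\mathrm{dist}(x-u/2,H)\}.$$
Call a present color *near* if its base point is within distance 4 of $H$. Delete the unused near colors. Apply Lemma 6 to all pairs of used near colors whose base points are within distance 4, including the pairs $(i,i)$.

There are $O(r)$ candidate pairs, because base points are more than 1 apart. A given color is near with probability $O(1/\ell)$. For a fixed pair, a fixed $v$, and $3s\le1$, the event $f(z(v),v)<3s$ has probability at most $6s/\ell$. The terms of (4) with $3s>1$ contribute $O(1)$ if the pair is near. By (3), the expected number of hints is as claimed. Fix a value of $\tau$ that needs no more than this.

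We show that the midpoints of all edges at a point $p$ lie in one component of $\mathbb R^d\setminus H$. This is clear if $\mathrm{dist}(p,H)>2$. Otherwise, all colors left in $\mathcal L(p)$ are near, used, and open, and their base points are pairwise within distance 4. So Lemma 6 applies to any two edges $pq$ and $pq'$. By (a), the points $p-u/2$ and $p-u'/2$ are joined by an arc that avoids $H$. By (b), the midpoint of $pq$ is closer to $p-u/2$ than $H$ is. The same holds for $pq'$, by symmetry.

Consequently, all edge midpoints of a component lie in a single slab of width $\ell$. Its points are within distance 2 of that slab. □

**Lemma 8.** *Suppose that $O(1)$ colors are present in $Q$. Then $O(\log(1/\epsilon))$ levels of recursion, with $O(\epsilon^{-(d-2)/2})$ true hints for present colors in each call, bring every branch to step 1.*

*Proof.* For $v\in\mathbb S$, *cutting along $v$* means deleting the unused present colors and applying Lemma 6 to all pairs of used present colors, with $f(x,u)=|\langle u,v\rangle|$. The measure in (4) is $O(s)$, so this takes $O(\epsilon^{-(d-2)/2})$ hints. Afterwards, all present colors are open.

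Write $u(p,q)$ for the direction of $p-q$. By Lemma 6(a), the following holds from then on:

$(*)$ For each $p$, the numbers $\langle u(p,q),v\rangle$ over all neighbors $q$ have the same sign, and their absolute values exceed $\sqrt\epsilon$.

If $(*)$ holds for $v$ and $v'$, then the sign of $\langle u(p,q),v\rangle\langle u(p,q),v'\rangle$ does not depend on the orientation of the edge. It also agrees on edges with a common endpoint. So it is constant on each component.

Let $v_\alpha=(\cos\alpha,\sin\alpha,0,\dots,0)$. For each component we maintain an interval $[\alpha,\beta]$ such that $(*)$ holds for $v_\alpha$ and $v_\beta$, and every edge direction $u$ satisfies
$$\langle u,v_\alpha\rangle\langle u,v_\beta\rangle<0 .$$
After cutting along $v_0$, the interval $[0,\pi]$ qualifies. In each further call we cut along $v_{(\alpha+\beta)/2}$. By the previous paragraph, one half of the interval then qualifies for each new component.

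Once $\beta-\alpha\le\sqrt\epsilon$, an edge would satisfy $|\langle u,v_\alpha\rangle|\le\|v_\alpha-v_\beta\|\le\sqrt\epsilon$, which contradicts $(*)$. So all components are single points. Each still has the color of its cluster in its list, and that color is open. □

### 2.4 Proof of Theorem 1

Let $\ell$ be the least power of two with $\ell^d\ge k$. Initially there are $O(\ell^d)$ colors. Apply Lemma 7 in successive levels of the recursion, with parameters $\ell,\ell/2,\dots,1$. A set in a cube of side $\ell'+4$ has $O(\ell'^d)$ present colors. Hence each call needs at most
$$w=O(k^{1-1/d}\epsilon^{-(d-2)/2})$$
hints, and in the end Lemma 8 applies. By Lemma 4, $\mathrm{Split}(P,t)$ with $t=O(\log(k/\epsilon))$ returns at most $k$ clusters of diameter at most $1+\epsilon$.

Now let the input be arbitrary. In time $O(n\log k)$, compute a partition of diameter $\Delta$ with $\mathrm{opt}\le\Delta\le2\,\mathrm{opt}$ [13]. We may assume $\Delta>0$. Keep one input point from each occupied cell of a grid with cell diameter $\epsilon\Delta$. This leaves $N=O(k\epsilon^{-d})$ points, whose optimum is at most $\mathrm{opt}$.

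If $N\le k$, put these points into separate clusters. Otherwise, their optimum is one of their pairwise distances. Run the procedure with each distance as the unit of length, skipping those that give more than $k$ base points, and keep the best partition found.

Finally, put each input point into the cluster of its representative. The diameter is at most $(1+\epsilon)\mathrm{opt}+2\epsilon\Delta\le(1+5\epsilon)\mathrm{opt}$, and the time is $O(n\log k)+N^{O(wt)}$. Rescaling $\epsilon$ completes the proof. □

## 3 Approximation for norms and for the Itakura-Saito divergence

For constant $k$ only cuts by direction are needed, and these do not depend on the roundness of the unit ball. We use the following fact [8, 11]. A compact convex set of diameter at most 1 in $\mathbb R^{d-1}$ has an inner polytope with $O(\epsilon^{-(d-2)/2})$ vertices and an outer polytope defined by $O(\epsilon^{-(d-2)/2})$ halfspaces, at Hausdorff distance at most $\epsilon$ from each other.

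**Lemma 9.** *Let $k$ and $\kappa$ be constants, and let $\nu$ be a norm with $\|x\|\le\nu(x)\le\kappa\|x\|$. If $N>k$ points have a partition into $k$ sets of $\nu$-diameter at most 1, then one of $\nu$-diameter at most $1+5\epsilon$ can be found in time $(N/\epsilon)^{O(\epsilon^{-(d-2)/2}\log(1/\epsilon))}$.*

*Proof.* Run $\mathrm{Split}$ with $k$ colors, all open and in every list from the start. Two points with a common color now conflict if $\nu(p-q)>1+5\epsilon$. As regions for hints, allow closed halfspaces and $\nu$-balls of radius $1+\epsilon$. The centers of the balls come from a grid that is $\epsilon$-dense with respect to $\nu$. There are $(N/\epsilon)^{O(1)}$ inequivalent hints.

Let $K_i$ be the convex hull of the $i$-th cluster of the promised partition, which we may assume to be nonempty. For each pair of points choose $u(p,q)=-u(q,p)$ of dual norm 1 with $\langle p-q,u(p,q)\rangle=\nu(p-q)$. Then $\|u(p,q)\|\le\kappa$. It suffices to establish $(*)$ with $\epsilon$ in place of $\sqrt\epsilon$. The bisection in Lemma 8 then applies, continued until $\beta-\alpha\le\epsilon/\kappa$.

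Fix $v\in\mathbb S$ and colors $i,j$. If $K=K_i\cap K_j$ is empty, two halfspace hints ensure that no point keeps both colors. Otherwise, project $K$ along $v$, and take inner and outer polytopes of the projection at distance at most $\epsilon/\kappa$. We use two kinds of hints.

- Lift the inner vertices to a set $Z\subseteq K$. For each $z\in Z$ and both colors, use a ball centered within $\nu$-distance $\epsilon$ of $z$.
- Each outer halfspace lifts to a halfspace containing $K$. By linear programming duality, it contains the intersection of at most $d$ of the halfspaces that define $K_i$ and $K_j$. Use these, each with its own color.

No point loses the color of its cluster.

If $p$ keeps both colors, then $p=z+sv+e$ with $z\in\mathrm{conv}\,Z$, $s\in\mathbb R$, and $\|e\|\le\epsilon/\kappa$. Every point that keeps $i$ or $j$ is within $\nu$-distance $1+2\epsilon$ of $z$. In particular, $|s|\le2$. If $q$ conflicts with $p$ in color $i$ or $j$, then $u=u(p,q)$ satisfies
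$$s\langle v,u\rangle=\langle p-q,u\rangle-\langle z-q,u\rangle-\langle e,u\rangle>(1+5\epsilon)-(1+2\epsilon)-\epsilon=2\epsilon .$$
So $\langle v,u\rangle$ has the sign of $s$, and its absolute value exceeds $\epsilon$. □

*Proof of Theorem 2.* For a fixed norm, combine Lemma 9 with the preprocessing of Section 2.4.

The Itakura-Saito divergence equals $G(\ln p-\ln q)$, where $G(x)=\sum_a(e^{x_a}-x_a-1)$. In logarithmic coordinates, a cluster thus has diameter at most $r$ exactly if all its difference vectors lie in the symmetric convex body
$$C_r=\{x:G(x)\le r,\ G(-x)\le r\}.$$
On a fixed box, $r$ is bounded. On bounded sets we have $G(x)=\Theta(\|x\|^2)$ and $G((1+\epsilon)x)\le(1+O(\epsilon))G(x)$. So $C_r$ lies between two Euclidean balls of radius $\Theta(\sqrt r)$.

Apply the Euclidean preprocessing in logarithmic coordinates. It moves points by $O(\epsilon\sqrt{\mathrm{opt}})$. For each divergence value $r$ between two representatives, rescale and apply Lemma 9 to the norm with unit ball $C_r$. For the right value $r\le\mathrm{opt}$, all difference vectors inside the final clusters lie in $(1+O(\epsilon))C_{\mathrm{opt}}$. The diameter is therefore at most $(1+O(\epsilon))\mathrm{opt}$. □

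## 4 Hardness of approximating $k$-diameter problems

We first encode satisfiability as list coloring of an induced subgraph of a fixed host graph. We then realize the host graph in $\mathbb R^d$.

### 4.1 A list coloring problem

There are seven colors $0,L,L',L'',R,R',R''$. Let $T$ be even. The *sites* and their lists are as follows, for $c\in\{L,R\}$.

| Sites | $M^+,M^-$ | $Z_c^+,Z_c^-$ | $Y_c^+,Y_c^-$ | $X_{c,1},\dots,X_{c,T}$ |
|---|---|---|---|---|
| List | $\{0,L,R\}$ | $\{c\}$ | $\{c,c'\}$ | $\{c',c''\}$ |

The *linked* pairs of sites are $M^+M^-$, $M^+Z_c^+$, $M^-Z_c^-$, and the consecutive pairs in
$$M^+,\ Y_c^+,\ X_{c,1},\ \dots,\ X_{c,T},\ Y_c^-,\ M^- .$$
The host graph $\mathcal H(m,T)$ has a vertex $(S,g)$ for each site $S$ and each *position* $g\in\{1,\dots,m\}^{d-2}$. This vertex has the list of $S$. Vertices $(S,g)$ and $(S',g')$ are adjacent if $S$ and $S'$ are linked and $\|g-g'\|\le1$.

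We reduce from formulas with at most three literals per clause, in which each variable occurs twice positively and once negatively. Any 3-CNF formula is brought into this form with linear blowup: give each occurrence its own variable, join the copies by a cycle of implications, and flip signs where necessary. By the sparsification lemma [17], ETH excludes time $2^{o(h)}$ for such formulas, where $h$ is the number of occurrences.

**Lemma 10.** *From such a formula one can compute, in polynomial time, numbers $m,T=\Theta((h\log h)^{1/(d-2)})$ and an induced subgraph of $\mathcal H(m,T)$ that has a proper list coloring if and only if the formula is satisfiable.*

*Proof.* **Wires.** A *wire of type $c$* has a source $(M^+,g)$ and a target $(M^-,g')$. It consists of $(Y_c^+,g)$, $(Y_c^-,g')$, and a connected set of vertices at the sites $X_{c,j}$ that contains $(X_{c,1},g)$ and $(X_{c,T},g')$. We ensure below that different wires are neither intersecting nor adjacent.

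The connected set has exactly two list colorings, which alternate with the parity of $j$. Call the wire *active* if its source has color $c$. In that case its vertices at $Y_c^+$, $X_{c,1}$, $X_{c,T}$, $Y_c^-$ are forced to $c',c'',c',c$, so the target cannot have color $c$. An inactive wire can be colored $c,c',c'',c'$, which leaves the target free. Thus a wire forbids precisely that both its ends have color $c$.

**Gadgets.** Each gadget has its own origin $g_0\in\{16,32,\dots\}^{d-2}$. It uses the sites $M^\pm$ at positions $g_0+(a,0,\dots,0)$, and we call $a$ the *offset*. Chosen vertices at the same site $M^\pm$ will have positions at distance at least 2. We can therefore delete $c\in\{L,R\}$ from the list of $(M^\pm,g)$ alone by including $(Z_c^\pm,g)$.

- A *variable gadget* is a path on the offsets $3,\dots,12$, with even offsets at $M^+$ and odd ones at $M^-$. The lists are $\{0\}$ at offset 3, $\{0,L,R\}$ at offset 4, and $\{0,L\}$ elsewhere. Offset 4 is the source of an $R$-wire for the negative occurrence. Offsets 8 and 12 are sources of $L$-wires for the positive occurrences. Color $R$ at offset 4 means *true*: it activates the $R$-wire and allows both $L$-wires to be inactive. Color $L$ means *false*: it activates exactly the two $L$-wires.

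- A *relay* consists of two adjacent vertices at offset 4. The one at $M^-$ has list $\{0,c\}$ and is the target of a $c$-wire. The one at $M^+$ has list $\{0,\tilde c\}$ and is the source of a $\tilde c$-wire. If the first wire is active, so is the second. Otherwise, the second can be inactive.

- A *clause gadget* for $r$ literals is a path on the offsets $3,\dots,4r$, with even offsets at $M^-$ and odd ones at $M^+$. The multiples of 4 are targets of $R$-wires. The lists are $\{0\}$ at offset 3, $\{0,R\}$ at offset $4r$, $\{0,L,R\}$ at the other targets, and $\{0,L\}$ elsewhere. Some target must have color $R$, since alternating between 0 and $L$ would end in $L$. Conversely, any one target can be the only vertex of color $R$.

Join each occurrence to its clause by a chain of wires and relays. The chain of a false literal is active throughout, and the chain of a true literal can be inactive throughout. Hence the graph is colorable exactly if the formula is satisfiable.

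**Order of the gadgets.** Number the occurrences $0,\dots,h-1$ in the order of their clause targets, and let $b=\lceil\log_2h\rceil$. List first the variable gadgets, then $b+1$ blocks with one relay per occurrence, and then the clause gadgets.

The first block follows the order of the sources in the variable gadgets. Block $j+1$ arises from block $j$ by a stable sort on the $j$-th least significant bit. A wire between these two blocks has type $L$ if that bit is 0, and type $R$ otherwise. The last block is then sorted. For each type, sources and targets of the wires appear in the same order.

There are $O(h\log h)$ gadgets. Place them in a cube of side $m_0=\Theta((h\log h)^{1/(d-2)})$, and for $d=3$ place them from left to right in the order just described.

**Routing.** Fix a type $c$. All coordinates of sources $g$ and targets $g'$ are multiples of 4. We claim that, for some $m'=\Theta(m_0)$, the grid graph on $\{1,\dots,m'\}^{d-1}$ contains vertex-disjoint paths from $(1,g/2)$ to $(m',g'/2)$, one for each wire.

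For $d\ge4$ this is the cube wiring theorem [4] (see also [19, Theorem 9]). It states that in a grid of dimension at least 3, such paths can be constructed for any matching between two sets of points with even coordinates at most $m_0$.

For $d=3$ the matching preserves order, and each path makes its sideways move in a row of its own. First move the paths that go left, starting with the leftmost. Then move those that go right, starting with the rightmost.

Now let $T$ be an even number with $3m'+3\le T=O(m')$. Replace the grid vertex $(j,x)$ by $(X_{c,3j},2x)$. An edge from $(j,x)$ to $(j+1,x)$ becomes a path at constant position $2x$. An edge from $(j,x)$ to $(j,x')$ becomes a path through $(X_{c,3j+1},x+x')$. Prolong both ends of each path at constant position to $X_{c,1}$ and $X_{c,T}$.

Two disjoint grid edges are separated by at least 1 in some coordinate. Their images are therefore separated by at least 2, either in the index of the site or in a coordinate of the position. The same applies to the prolongations. So different wires are not adjacent, and $m=\Theta(m_0)$ suffices. □

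### 4.2 Construction of a reduction function

Let $\eta>0$ be a sufficiently small constant, and let $\beta=\eta/(m+T)$.

**Lemma 11.** *Every induced subgraph of $\mathcal H(m,T)$ can be mapped to a point set in $\mathbb R^d$, with one point per vertex and seven more, such that the following holds. If the subgraph has a proper list coloring, some partition into seven clusters has squared diameter at most $1-0.29\beta^2$. Otherwise, every such partition has squared diameter at least $1-0.26\beta^2$.*

*Proof.* **Sites in the plane.** Put
$$M^\pm=(0,\pm0.5),\qquad Z_R^\pm=(0.28,\mp0.46),\qquad Y_R^\pm=(0.6,\mp0.3),$$
$$X_{R,j}=(x_0,0)+\frac{(-1)^{j+1}}{2\cos(\beta/2)}(\sin\theta_j,\cos\theta_j),\qquad\theta_j=\Big(\frac{T+1}2-j\Big)\beta .$$
Here $x_0=1.2+O(\eta)$ is chosen such that $\|X_{R,1}-Y_R^+\|=1$. The sites with index $L$ are obtained by negating the first coordinate. Negating the second coordinate exchanges $X_{c,j}$ and $X_{c,T+1-j}$.

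For odd $i-j$ we have $\|X_{c,i}-X_{c,j}\|=\cos((i-j)\beta/2)/\cos(\beta/2)$. It follows by inspection that all linked sites are at distance exactly 1. Their second coordinates $\rho,\rho'$ satisfy
$$0.15-O(\eta)\le-\rho\rho'\le0.25+O(\eta). \tag{7}$$

Next consider sites that share a color but are not linked.

- For $X_{c,i}$ and $X_{c,j}$ with odd $|i-j|\ge3$, the squared distance is at most $(2\cos\beta-1)^2\le1-\beta^2$.
- For $Y_R^+$ and $X_{R,j}$ with odd $j$, the squared distance has derivative $0.6+O(\eta)$ with respect to $\theta_j$. So it is at most $1-\beta$ for $j\ge3$. The mirror images of these pairs behave in the same way.
- In all other cases, including equal sites, the squared distance is at most $\|Z_c^+-Z_c^-\|^2=0.8464$.

In the first two cases, $\rho\rho'<0$.

**Rotation.** Map the vertex $(S,g)$ with $S=(x,\rho)$ to the point $(x,\rho\,\omega(g))\in\mathbb R\times\mathbb R^{d-1}$, where
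$$\omega(g)=\big(\sqrt{1-\beta^2\|g\|^2},\ \beta g\big).$$
The images of $(S,g)$ and $(S',g')$ have squared distance
$$\|S-S'\|^2+\rho\rho'\,\|\omega(g)-\omega(g')\|^2, \tag{8}$$
and $\|\omega(g)-\omega(g')\|^2=(1+O(\eta^2))\beta^2\|g-g'\|^2=O(\eta^2)$.

By (7) and (8), adjacent vertices have squared distance at least $1-0.26\beta^2$. Nonadjacent vertices at linked sites have $\|g-g'\|^2\ge2$, and so their squared distance is at most $1-0.29\beta^2$. By the three cases above, this upper bound also holds for all other nonadjacent vertices with a common color.

**Anchors.** For each color add an *anchor* $(x,0,y,0,\dots,0)$, with $(x,y)$ as in Table 2. The anchors of $L,L',L''$ are obtained from those of $R,R',R''$ by negating $x$. Any two anchors are at distance at least $1.05$.

| Color | $(x,y)$ | $X_L$ | $Y_L$ | $Z_L$ | $M$ | $Z_R$ | $Y_R$ | $X_R$ |
|---|---|---|---|---|---|---|---|---|
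| $0$ | $(0,0.85)$ | 2.4125 | 1.1725 | 1.0125 | **0.9725** | 1.0125 | 1.1725 | 2.4125 |
| $R$ | $(0.55,-0.6)$ | 3.6725 | 1.7725 | 1.2605 | **0.9125** | **0.6445** | **0.4525** | 1.0325 |
| $R'$ | $(1.1,0.7)$ | 6.03 | 3.47 | 2.606 | 1.95 | 1.374 | **0.83** | **0.75** |
| $R''$ | $(1.6,-0.6)$ | 8.45 | 5.29 | 4.106 | 3.17 | 2.314 | 1.45 | **0.77** |

Table 2: Squared distances from the anchors to the points at each site, up to $O(\eta)$.

By the table, the squared distance between a point and an anchor is at most $0.98$ if the anchor's color is in the point's list. It is greater than 1 otherwise.

A proper list coloring, with each anchor added to its own color class, therefore has squared diameter at most $1-0.29\beta^2$. Conversely, a partition into seven clusters of squared diameter below $1-0.26\beta^2$ has exactly one anchor in each cluster. Naming the clusters after their anchors gives a proper list coloring. □

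### 4.3 Proof of Theorem 3

Combine Lemmas 10 and 11. If $k>7$, add $k-7$ points that are far from each other and from the rest.

The two diameters in Lemma 11 differ by at least $0.015\beta^2$. Move each point by at most $\beta^2/1000$ to obtain rational coordinates with $O(\log h)$ bits. A $(1+\epsilon)$-approximation with $\epsilon=\beta^2/100$ still decides satisfiability. We have
$$n=\mathrm{poly}(h),\qquad\epsilon^{-(d-2)/2}=\Theta(h\log h),\qquad\log(1/\epsilon)=\Theta(\log h).$$
An algorithm as in the theorem would therefore decide satisfiability in time $2^{o(h)}$.

For a computationally smooth Bregman divergence, take $z$ and $U$ from Section 1.2, with accuracy $\epsilon/3$. Apply the map $x\mapsto z+\gamma U^{-1}x$, where $\gamma$ is small enough that the image lies in the corresponding ball and in the domain. The divergence between the images of $x$ and $y$ is then $(1\pm\epsilon/3)\gamma^2\|x-y\|^2$. Hence a $(1+\epsilon/3)$-approximation for the image gives a $(1+\epsilon)$-approximation for the Euclidean instance. □

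## 5 Discussion

Under ETH and for constant $k\ge7$, the optimal exponent of $1/\epsilon$ is exactly $(d-2)/2$ for the Euclidean distance, for all Mahalanobis distances, and for the Itakura-Saito divergence on a box. A factor $\log^3(1/\epsilon)$ separates the exponents of our upper and lower bounds. The lower bound does not cover $3\le k\le6$.

In Theorem 1, each of the exponents $1-1/d$ and $(d-2)/2$ is optimal on its own. We have not shown that the product $k^{1-1/d}\epsilon^{-(d-2)/2}$ is necessary when $k$ and $1/\epsilon$ grow together.

Finally, Theorem 3 applies to the Kullback-Leibler divergence, but our algorithms do not. Lemma 8 uses the fact that the two endpoints of a conflict see exactly opposite normal directions, which comes from translation invariance. It is open whether every smooth Bregman divergence on a compact domain admits the exponent $(d-2)/2$.
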